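# Statistical and Computational Thresholds for Root-n Inference in High Dimensional Monotone Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many regressors a semiparametric binary choice model can have before root-$n$ inference on one coefficient fails. The answer depends on whether the estimator must run in polynomial time. Let the unknown link have $\upsilon_G\ge2$ derivatives, and let the conditional density of one continuous regressor have smoothness $\upsilon_f\ge0$. The other $p$ regressors may be discrete and dependent, and no sparsity is assumed. Up to logarithms, the minimax error for one coefficient is $n^{-1/2}+(p/n)^{s^*/2}$, where $s^*=\upsilon_G+\max(\upsilon_f,1)$. A modified batch gradient descent attains $n^{-1/2}+(p/n)^{s/2}$, where $s=\upsilon_G+\upsilon_f$, in nearly linear time. Under a standard lattice hardness assumption, no polynomial-time estimator improves this exponent. For a twice differentiable link and a density that is only bounded above and below, root-$n$ normal inference is therefore possible up to $p\approx n^{2/3}$, but in polynomial time only up to $p\approx n^{1/2}$.

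## 1 Introduction

In a monotone index model, the mean of the outcome is an unknown increasing function of a linear combination of regressors. The standard example is binary choice,

$$y_i=1\{X_{0,i}+X_i'\beta^\star-u_i>0\},\qquad i=1,\dots,n.\tag{1}$$

Here $X_{0,i}$ is a continuous regressor whose coefficient is normalized to one, $X_i\in\mathbb R^p$, and the shock $u_i$ has an unknown distribution function $G$. Applied work usually reports a confidence interval for one coordinate of $\beta^\star$ and treats the other regressors as controls.

The classical estimators of Han (1987), Ichimura (1993) and Klein and Spady (1993) solve nonconvex problems. Fan, Han, Li and Zhou (2020) study rank estimators with increasing $p$, where that difficulty becomes severe. Khan, Lan, Tamer and Yao (2021), henceforth KLTY, replace global optimization by batch gradient descent (BGD). They prove asymptotic normality when $G$ is known and $p^5(\log p)^2/n\to0$. When $G$ is unknown they assume a contraction condition, and their results need either fixed $p$ or, at a minimum, $p^7/n\to0$.

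This leaves a basic question. When the regressors are many, is anything lost by requiring an estimator that can be computed? We show that there can be a loss of a power of $n$, and we find the power. Let $\upsilon_G$ be the smoothness of $G$, let $\upsilon_f$ be that of the density of $X_0$ given $X$, and put

$$s=\upsilon_G+\upsilon_f,\qquad s^*=\upsilon_G+\max(\upsilon_f,1).$$

For $p=n^\alpha$, our four theorems give the following classification.

| Dimension | Root-$n$ inference on one coefficient |
|---|---|
| $\alpha<1-1/s$ | Possible in nearly linear time (Theorem 1) |
| $1-1/s<\alpha<1-1/s^*$ | Possible (Theorem 2), but not in polynomial time if lattice problems are hard (Theorem 4) |
| $\alpha>1-1/s^*$ | Impossible (Theorem 3) |

The middle region is nonempty exactly when $\upsilon_f<1$. In that case, unlimited computation can substitute for one derivative of the design density. The gap is specific to individual coefficients: the whole vector can be estimated quickly at the usual rate $\sqrt{p/n}$, up to logarithms, in all three regions (Lemma 1).

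Two literatures are closely related. The first concerns bias from many parameters. Plug-in estimators generally need $p^2/n\to0$ (Portnoy, 1988), and the jackknife relaxes this (Cattaneo, Jansson and Ma, 2019; Lin et al., 2024). Higher-order corrections go further for known smooth functionals (Koltchinskii and Zhilova, 2021; Chang and Kuchibhotla, 2026), where thresholds of the form $n^{1-1/s}$ already appear. Theorem 1 adapts that idea to an unknown link. Results for $p$ proportional to $n$ rely on Gaussian or similarly structured designs (Sur and Candès, 2019; Chen, Liu and Mukherjee, 2024).

The second literature concerns the hardness of learning index models. Song, Zadik and Bruna (2021) use the continuous learning with errors problem of Bruna et al. (2021) to hide the whole index behind a periodic link. Our link is strictly increasing and the index is easy to estimate. The main contribution here is the gap for a single coefficient, with matching bounds on both sides. Techniques taken from elsewhere are credited where they are used.

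**Notation.** We write $\ell=\lceil\log n\rceil$ and $z=X_0+X'\beta^\star$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices and multilinear maps. The letter $a$ denotes a deterministic unit vector. Positive constants $c,C$ may change from line to line and depend only on the constants in Assumption 2. Inequalities are for sufficiently large $n$. All upper bounds and limits are uniform over $a$ and over the model. Running times count operations on real numbers, including draws of uniform and normal variables.

## 2 The Branching BGD Estimator

Fix an integer $\upsilon_G\ge2$, a real $\upsilon_f\ge0$, and constants $A,M,c_0>0$.

**Assumption 1.** The observations $O_i=(X_{0,i},X_i,y_i)$ are i.i.d. and satisfy (1). The shock is independent of the regressors and has distribution function $G$.

**Assumption 2.**

(i) $\|\beta^\star\|\le A$, $\operatorname{Var}(X)\succeq I/A$, and $E\exp\{(a'X)^2/A^2\}\le2$ for every $a$.

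(ii) $G$ has $\upsilon_G$ continuous derivatives bounded by $A$, and $G'\ge c_0$ on $[-M,M]$.

(iii) For every $x$, the density $f(\cdot|x)$ of $X_0$ given $X=x$ has Hölder norm of order $\upsilon_f$ on $\mathbb R$ at most $A$. Also $f(t|x)\ge c_0$ for $|t|\le M$.

For $\upsilon_f=0$ the Hölder norm is the supremum norm. For $\upsilon_f>0$ it bounds the derivatives up to order $j=\lceil\upsilon_f\rceil-1$ and the $(\upsilon_f-j)$-Hölder constant of the last one. Let $\mathcal P$ be the class of laws satisfying both assumptions.

We take $M\ge8$ so large that, whenever $\|b_1\|,\|b_2\|\le A$, the event $\mathcal E(b_1,b_2)=\{|X'b_1|,|X'b_2|\le M/4\}$ satisfies

$$P(\mathcal E)\ge1/2,\qquad\operatorname{Var}(X\mid\mathcal E)\succeq I/(2A).\tag{2}$$

By the tail and fourth moment bounds implied by (i), this holds for all $M\ge M_0(A)$.

**Remark 1.** The condition on $M$ is an overlap condition, and no contraction condition is assumed. Unlike KLTY, we bound the Euclidean norm of $\beta^\star$ rather than its coordinates, so that the index does not diverge with $p$.

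In Sections 2 and 3 we assume $p\le n/\ell^{20}$ and set

$$\delta=\ell^{-1},\quad\rho=\ell^{-3},\quad V=\ell^3,\quad T=\ell^4,\quad\sigma=\ell^2\sqrt{p/n},\quad h=\ell^6\sqrt{p/n}.$$

Thus $h\le\ell^{-4}$. Let $r=\lceil s^*\rceil+1$, $w(t)=(1-t^2)_+^r$ and $K_h(v)=h^{-1}1\{|v|\le h/2\}$.

Form $5T$ disjoint batches of size $N=2r\lfloor n/(10rT)\rfloor$. Each stage below uses its own batches. For a function of $j\in\{2,r\}$ observations, its *batch average* is obtained by splitting the batch into $j$ equal parts and averaging over all tuples with one observation from each part.

### 2.1 The pilot estimator

Let $\hat\psi^0_k(b)$ be the average, in the $k$th pilot batch, of

$$(X_1-X_2)(y_1-y_2)\int w(t)\prod_{i=1}^2K_\sigma(X_{0,i}+X_i'b-t)\,dt.$$

Start at $b_1=0$, and let $b_{k+1}$ be the projection of $b_k+\delta\hat\psi^0_k(b_k)$ on the ball of radius $A$. Put $\bar\beta=b_{V+1}$.

**Lemma 1.** $E\|\bar\beta-\beta^\star\|^2\le C\sigma^2$.

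*Proof.* See Appendix A.

The proof uses a monotonicity property of the score that also underlies Kalai and Sastry (2009) and Balabdaoui, Groeneboom and Hendrickx (2019).

Write $\bar z=X_0+X'\bar\beta$ and $d^\star=(\beta^\star-\bar\beta)/h$. By Markov's inequality, $\|d^\star\|\le\rho$ with probability at least $1-C/\ell^2$. We condition on such a pilot from now on.

### 2.2 A polynomial moment condition

We remove $G$ by differencing observations with nearby indices, as in Yatchew (1997). Density weighting, as in Powell, Stock and Stoker (1989), avoids random denominators.

For $r$ observations and $d\in\mathbb R^p$, put $v_i(d)=\bar z_i/h+X_i'd$. Let $\mathcal D_d(\xi_1,\dots,\xi_r)$ be the determinant of the matrix with rows

$$\big(1,\ v_i(d),\ \dots,\ v_i(d)^{r-2},\ \xi_i\big),\qquad i=1,\dots,r.$$

For vectors $\xi_i$ it is applied coordinatewise. It is unchanged by a common shift of the $v_i$. It vanishes when the $\xi_i$ are the values at $v_i(d)$ of a polynomial of degree at most $r-2$.

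Let $\omega(x_0,x)$ be a weight with $0\le\omega\le C$. Define

$$\Omega=\prod_{i=1}^r\omega(X_{0,i},X_i)\int w(t)\prod_{i=1}^rK_h(\bar z_i-t)\,dt,\qquad Z=\mathcal D_0(X_1,\dots,X_r),$$

$$H(d)=h^{-1}\Omega\,Z\,\mathcal D_d(y_1,\dots,y_r),\qquad\psi(d)=EH(d).\tag{3}$$

The windows are fixed at the pilot, so $H$ is exactly a polynomial in $d$, of degree at most $m=(r-1)(r-2)/2$. Let $\hat\psi_i$ be its average in batch $i$, for $i=1,\dots,T+V$.

### 2.3 The branching iteration

Expand the BGD step for this moment into symmetric multilinear maps:

$$d+\delta\hat\psi_i(d)=\sum_{j=0}^m\hat S_{i,j}[d,\dots,d].$$

Putting the same noisy iterate in several arguments can create a bias of order $p/n$. We therefore compute different arguments from different batches. Set $Y_{i,1}=\hat S_{i,0}$ and, for $v\ge2$,

$$Y_{i,v}=\sum_{j=1}^m\ \sum_{v_1+\dots+v_j=v-1}\hat S_{i,j}\big[Y_{i+1,v_1},\,Y_{i+1+v_1,v_2},\dots,Y_{i+1+v_1+\dots+v_{j-1},v_j}\big],\tag{4}$$

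where the $v_l$ are positive integers. By induction, $Y_{i,v}$ depends only on batches $i,\dots,i+v-1$. The map and the arguments in each summand are therefore mutually independent.

With $Y_i=\sum_{v\le V}Y_{i,v}$, the *branching BGD estimator* is

$$\hat\beta=\bar\beta+\frac hT\sum_{i=1}^TY_i.$$

For a standard error, split $1,\dots,T$ into $\ell$ runs of $V$ consecutive indices. Let $\hat\beta_g$ be the same estimator with the average taken over run $g$, and put

$$\widehat{\rm se}^2(a)=\frac1{\ell(\ell-1)}\sum_{g=1}^\ell(a'\hat\beta_g-a'\hat\beta)^2.$$

**Lemma 2.** Let $\omega$ be fixed, suppose $E[\Omega ZZ']\succeq cI$, and put $B_n=h\|\psi(d^\star)\|$. Then $a'(\hat\beta-\beta^\star)=O_p(n^{-1/2}+B_n)$, and $\widehat{\rm se}(a)$ is of exact order $n^{-1/2}$ in probability. If $\sqrt nB_n\to0$, then

$$a'(\hat\beta-\beta^\star)/\widehat{\rm se}(a)\to_dN(0,1).\tag{5}$$

**Lemma 3.** If $\omega\equiv1$, then $E[\Omega ZZ']\succeq cI$ and $B_n\le Ch^s$. The lower bound on $f$ is needed only on $[-M/2,M/2]$.

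*Proofs.* See Appendix A.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $p\le n/\ell^{20}$. With $\omega\equiv1$, the estimator can be computed in $O(np\,\ell^C)$ operations and satisfies

$$a'(\hat\beta-\beta^\star)=O_p\big(n^{-1/2}+(p\ell^{12}/n)^{s/2}\big).$$

If $p\le n^{1-1/s}/\ell^{13}$, then (5) holds.

*Proof.* See Appendix B.

## 3 The Balanced Estimator

The bias in Theorem 1 comes from oscillations of $G$ that are finer than the accuracy of the pilot. They matter only if the design oscillates in step with them along the true index. We do not know that index precisely enough to see this. We can, however, reweight the design so that it looks smooth along every candidate index at once.

Let $f_*(t)=(M-|t|)_+/M^2$. Let $E_*$ denote expectation when $X$ has its true law and $X_0$ is drawn independently from $f_*$. We use two classes:

- $\mathcal G$ consists of the functions $g:\mathbb R\to[-1,1]$ that vanish outside $[-2,2]$ and have Lipschitz constant at most $2/h$.
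- $\mathcal H$ consists of the intersections of two slabs, a slab being a set $\{x:t_1\le\xi'x\le t_2\}$ in $\mathbb R^p$.

Put $\eta=h+\ell^2(nh)^{-1/3}$. Choose an $\eta$-net of $\mathcal G$ in the supremum norm, of size at most $\exp\{C/(h\eta)\}$. From one new batch, choose one member of $\mathcal H$ for each subset of the batch that $\mathcal H$ can cut out. Let $\Phi$ be the finite set of functions $\pm g(\bar z)1\{x\in\mathsf H\}$ formed from these choices.

On a second new batch, run exponential weights on $\Phi$, starting from the uniform distribution. At step $j=1,\dots,N$, let $\bar\phi_j$ be the current weighted average of $\Phi$. Define

$$\omega_j(x_0,x)=c_0^{-1}f_*(x_0)\,1\{\bar\phi_j(x_0,x)<0\},$$

$$\pi_j(\phi)=(\omega_j\phi)(X_{0,j},X_j)-\int\phi(t,X_j)f_*(t)\,dt,$$

and multiply the weight of each $\phi$ by $e^{\eta\pi_j(\phi)}$. Finally put $\bar\omega=N^{-1}\sum_j\omega_j$. The *balanced estimator* is the branching BGD estimator with $\omega=\bar\omega$.

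**Lemma 4.** With probability tending to one,

$$\sup_{g\in\mathcal G,\ \mathsf H\in\mathcal H}\Big|E\big[\bar\omega\,g(\bar z)1\{X\in\mathsf H\}\big]-E_*\big[g(\bar z)1\{X\in\mathsf H\}\big]\Big|\le C\eta,$$

where the expectations hold $\bar\omega$ and $\bar\beta$ fixed.

*Proof.* See Appendix A.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, with $\upsilon_f=0$ allowed, and $p\le n/\ell^{20}$. The balanced estimator satisfies

$$a'(\hat\beta-\beta^\star)=O_p\big(n^{-1/2}+\ell^5(p\ell^{12}/n)^{(\upsilon_G+1)/2}\big).$$

If $p\le n^{1-1/(\upsilon_G+1)}/\ell^{16}$, then (5) holds.

*Proof.* See Appendix B.

**Remark 2.** The weight $\bar\omega$ need not be close to the density ratio $f_*/f$. It only reproduces the effect of that ratio on a class of test functions. Hirshberg and Wager (2021) use this principle to balance regression errors. Learning the weight through a game follows the multicalibration literature (Haghtalab, Jordan and Zhao, 2023). The procedure is slow because $\Phi$ is exponentially large.

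## 4 Lower Bounds

Throughout this section, $A$ is sufficiently large given $(\upsilon_G,\upsilon_f)$, and $c_0$ is sufficiently small given $M$.

**Theorem 3.** There is $c>0$ such that, for all large $n$, all $2\le p\le n$ and every estimator $\tilde\beta_1$,

$$\sup_{P\in\mathcal P}P\Big(|\tilde\beta_1-\beta_1^\star|\ge c\Big\{n^{-1/2}+\Big(\frac p{n\ell}\Big)^{s^*/2}\Big\}\Big)>\frac14.$$

*Proof.* See Appendix B.

Up to logarithms, this matches Theorem 1 when $\upsilon_f\ge1$ and Theorem 2 when $\upsilon_f<1$.

The computational bound needs a hardness assumption. The *advantage* of a test between two laws is the difference between its acceptance probabilities under them.

**Assumption 3 (continuous learning with errors).** Consider i.i.d. pairs $(U_i,\varphi_i)$ with $U_i\sim N(0,I_D)$. Under the null law, $\varphi_i$ is uniform on $[0,2\pi)$ and independent of $U_i$. Under the planted law,

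$$\varphi_i=\sqrt{8\pi D}\,U_i'\xi+e_i\pmod{2\pi},$$

where $\xi$ is a common uniformly distributed unit vector and the $e_i$ are independent $N(0,1)$. No randomized test with time and sample size polynomial in $D$ has advantage at least $1/5$ for all large $D$.

This is the problem $\mathrm{CLWE}_{\beta,\gamma}$ of Bruna et al. (2021), with their $\gamma=2\sqrt D$ and $\beta=(2\pi)^{-1/2}$. They show that an efficient test would give a polynomial-time quantum algorithm for the worst-case lattice problems GapSVP and SIVP, within polynomial approximation factors.

**Theorem 4.** Suppose Assumption 3 holds. Let $p=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and let $\varepsilon>0$. No randomized polynomial-time estimator satisfies, for all large $n$,

$$\sup_{P\in\mathcal P}P\big(|\tilde\beta_1-\beta_1^\star|\ge n^{-\varepsilon}(p/n)^{s/2}\big)\le\frac14.$$

*Proof.* See Appendix B.

Both theorems use the same pair of models. Let $q=p-1$ and $X=(W,U)$, where $W\sim\text{Bernoulli}(1/2)$ and $U\sim N(0,I_q)$ are independent. Let $\Lambda$ be the logistic distribution function, and let $G_0(t)=E\Lambda(t+\mathsf g)$ with $\mathsf g\sim N(0,1)$. Let $f_0$ be the density of the sum of independent $N(0,1)$ and uniform $[-\pi,\pi]$ variables. Its Fourier transform vanishes at every nonzero integer.

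For a positive integer $k$, choose

$$b_G=k^{-\upsilon_G}/200,\qquad0<b_f\le k^{-\upsilon_f}/200,\qquad\theta=b_fb_G/2,$$

and define

$$L_0(t)=\frac{G_0(t+\theta)-G_0(t)}\theta,\qquad G_1(t)=G_0(t)+b_GL_0(t)\cos kt.$$

For $\gamma\in\mathbb R^q$, both models have link $G_1$:

$$\begin{aligned}Q^0_\gamma:&\quad\beta^\star=(0,\gamma),&&f(x_0|X)=f_0(x_0)\{1+b_fW\cos k(x_0+U'\gamma)\},\\ Q^1_\gamma:&\quad\beta^\star=(\theta,\gamma),&&f(x_0|X)=f_0(x_0).\end{aligned}$$

Under $Q^0_\gamma$, the regressor $W$ has no effect. However, units with $W=1$ lie more often at the crests of the ripple in $G_1$. To an observer who cannot locate the crests, this looks exactly like an effect of size $\theta$. Perturbing two nuisance functions together in this way is the device of Robins et al. (2009).

Locating the crests is formalized by the *phase problem*. One observes $n$ pairs $(U_i,\varphi_i)$ with $U_i\sim N(0,I_q)$. The null law has independent uniform phases. Under the planted law,

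$$\varphi_i=kU_i'\gamma_2+e_i\pmod{2\pi},\qquad\gamma_2\sim N\big(0,I_q/(18n)\big),$$

where $\gamma_2$ is common to all pairs and the $e_i$ are i.i.d. with a known symmetric law.

**Lemma 5.** Let $2\le p\le n$, and suppose $\lambda_j:=E\cos(je_1)\ge8(b_f+b_G)$ for $j=1,2$. Suppose an estimator satisfies $\sup_{\mathcal P}P(|\tilde\beta_1-\beta_1^\star|\ge\theta/2)\le1/4$. Then the phase problem has a test with advantage at least $1/4-o(1)$. The test calls the estimator once and otherwise runs in polynomial time.

*Proof.* See Appendix A.

The difficulty is that the outcomes carry substantial information about $\gamma$, which the test does not know. We simulate that information exactly by splitting the Gaussian part of the shock. Similar splittings are used in lattice cryptography (Katsumata and Yamada, 2016; Brakerski and Döttling, 2020).

**Remark 3.** The two models share their link and the law of $X$. Theorems 3 and 4 therefore remain true if both are revealed to the estimator. In the worst case over $\mathcal P$, knowing the link moves neither threshold.

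## 5 Conclusions

When $p=n^\alpha$, the best attainable error for one coefficient is

$$n^{-\min\{1,(1-\alpha)s^*\}/2+o(1)}.$$

Under Assumption 3, the best error in polynomial time is the same expression with $s$ in place of $s^*$. A gradient method thus loses at most logarithmic factors when the continuous regressor has a Lipschitz conditional density. With a rougher density, every polynomial-time method loses a power of $n$ once $\alpha>1-1/s$.

The results are uniform over $\mathcal P$, and the least favorable laws vary with $n$. We have not optimized the logarithmic factors or the asymptotic variance. The tuning constants were chosen for the proofs and are not practical recommendations.

## Appendix A. Lemmas and Proofs

For a random vector $Y$, write

$$\tilde Y=Y-EY,\qquad\|Y\|_2=(E\|Y\|^2)^{1/2},\qquad\|Y\|_w=\sup_a\{E(a'Y)^2\}^{1/2}.$$

Then $\|Y\|_w\le\|Y\|_2\le\sqrt p\,\|Y\|_w$. By Assumption 2(i) and Hölder's inequality, a product of a fixed number of factors $|a_l'X_i|$, with unit vectors $a_l$, has bounded moments of every fixed order.

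**Lemma A.1.** Let $F(O_1,\dots,O_r)$ be a scalar function with $|F|\le\Omega\,\Gamma(X_1,\dots,X_r)$, and let $\hat F$ be its batch average. Then

$$|EF|\le CE\Gamma,\qquad\operatorname{Var}\hat F\le CE\Gamma^2/N,\qquad E\{E[F|O_1]\}^4\le CE\Gamma^4.$$

The terms of order at least two in the Hoeffding decomposition of $\hat F$ have total variance at most $CE\Gamma^2/(N^2h)$. The same bounds hold for the pilot kernel, with $(2,\sigma,b)$ in place of $(r,h,\bar\beta)$.

*Proof.* For a nonempty set $S$ of arguments, put $\Omega_S=\int w(t)\prod_{i\in S}K_h(\bar z_i-t)\,dt$. Then $\Omega_S\le h^{1-|S|}$. Since $f\le A$, also $E[\Omega_S|X_1,\dots,X_r]\le C$.

Integrating out $X_{0,i}$ for $i\notin S$ gives $|E[F|O_S]|\le C\Omega_SE[\Gamma|X_S]$. This proves the first and third bounds, and also

$$E\{E[F|O_S]\}^2\le Ch^{1-|S|}E\Gamma^2.$$

The Hoeffding component indexed by $S$ has variance at most $(r/N)^{|S|}$ times this quantity. Sum over $S$ and use $Nh\ge N\sigma\ge1$. ∎

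### Proof of Lemma 1

Fix $b$ with $\|b\|\le A$. Let $\Omega_b$ be the integral in the pilot kernel and let $\psi^0(b)=E\hat\psi^0_k(b)$. Put $\Delta=\beta^\star-b$ and $\xi=(X_1-X_2)'\Delta$.

On $\{\Omega_b>0\}$ we have $z_1-z_2=\xi+v$ with $|v|\le\sigma$. Hence $G(z_1)-G(z_2)=\bar G\cdot(\xi+v)$, where $\bar G\in[0,A]$ is an average of $G'$ between $z_2$ and $z_1$.

If $X_1$ and $X_2$ both satisfy $\mathcal E(b,\beta^\star)$, then $|z_i|\le2+M/2\le M$ there, so $\bar G\ge c_0$. In that case also $E[\Omega_b|X_1,X_2]\ge c$. Using $\xi(\xi+v)\ge(\xi^2-\sigma^2)/2$ and (2),

$$\Delta'\psi^0(b)\ge c\|\Delta\|^2-C\sigma^2.$$

Lemma A.1 gives $\|\psi^0(b)\|\le C(\|\Delta\|+\sigma)$ and $E\|\hat\psi^0_k(b)-\psi^0(b)\|^2\le Cp/N\le C\sigma^2$. Projection does not increase the distance to $\beta^\star$, and each step uses a new batch. Therefore

$$E\|b_{k+1}-\beta^\star\|^2\le(1-c\delta)E\|b_k-\beta^\star\|^2+C\delta\sigma^2.$$

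After $V$ steps the bound is $C\sigma^2+A^2e^{-c\ell^2}\le C\sigma^2$. ∎

**Lemma A.2.** Under the conditions of Lemma 2, let $S_j=E\hat S_{i,j}$, $\Xi_{i,j}=\hat S_{i,j}-S_j$ and $\tau=1/(h\sqrt N)$. Then $S_1=I-\delta J$, where $\|J\|,\|J^{-1}\|\le C$. For some constant $c_1>0$,

$$\|S_0\|\le C\delta\rho,\qquad\|S_1\|\le1-2c_1\delta,\qquad\|S_j\|\le C\delta\quad(j\ge2).$$

For fixed vectors $d_l$ and every $j\ge0$,

$$\|\Xi_{i,j}[d_1,\dots,d_j]\|_w\le C\delta\tau\prod_l\|d_l\|.\tag{6}$$

*Proof.* Write $\mathcal D_d(\xi)=\sum_i\kappa_i(d)\xi_i$. Each cofactor $\kappa_i(d)$ is, up to sign, a product of $m$ differences $v_l(d)-v_{l'}(d)$. On $\{\Omega>0\}$ we have $|\bar z_l-\bar z_{l'}|\le h$. So the symmetric $j$-linear coefficient of $\kappa_i$ satisfies

$$|\kappa_{i,j}[d_1,\dots,d_j]|\le C\prod_{l=1}^j\max_{i'\le r}|X_{i'}'d_l|.$$

Lemma A.1 now gives (6).

The identities $\sum_i\kappa_i(d)=0$ and $\sum_i\kappa_i(d)v_i(d)=0$ hold for all $d$. Comparing coefficients gives

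$$\sum_i\kappa_{i,j}=0,\qquad\sum_i\kappa_i(0)\bar z_i=0,\qquad h^{-1}\sum_i\kappa_{i,1}[d]\,\bar z_i=-Z'd.$$

In $\psi$ we may replace $y_i$ by $G(z_i)$. On $\{\Omega>0\}$,

$$G(z_i)=G(\bar z_1)+G'(\bar z_1)(\bar z_i-\bar z_1)+O\big(h^2+h|X_i'd^\star|\big).$$

Substitute this in (3), and use the three identities together with $h,\|d^\star\|\le\rho$. Every multilinear coefficient of $\psi$ has norm at most $C$, and $\|\psi(0)\|\le C\rho$. The linear coefficient is $-J$, where

$$\|J-E[\Omega G'(\bar z_1)ZZ']\|\le C\rho.$$

Since $|\bar z_1|\le2$ on $\{\Omega>0\}$, we get $a'Ja\ge c$ for every $a$. Hence $\|J^{-1}\|\le C$ and $\|I-\delta J\|^2\le1-2c\delta+C\delta^2$. ∎

### Proof of Lemma 2

The law of $Y_{i,v}$ does not depend on $i$. For the analysis, define it for all $v$ by adjoining further independent batches.

*Step 1: size.* We have $\sqrt p\,\tau\le C\ell^{-4}\le\rho$. By Lemma A.2 and independence, a summand of order $j$ in (4) has $\|\cdot\|_2$ norm at most $\alpha_j$ times the product of the $\|\cdot\|_2$ norms of its arguments. Here

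$$\alpha_0=C_1\delta\rho,\qquad\alpha_1=1-c_1\delta,\qquad\alpha_j=C_1\delta\quad(j\ge2),$$

and $\|Y_{i,1}\|_2\le\alpha_0$. Put $\zeta=1+c_1\delta/2$ and $R_k=\sum_{v\le k}\zeta^v\|Y_{i,v}\|_2$. Then $R_0=0$ and

$$R_{k+1}\le\zeta\sum_{j=0}^m\alpha_jR_k^j\le2C_1\delta\rho+(1-c_1\delta/2)R_k+2C_1\delta\sum_{j=2}^mR_k^j.$$

Since $\rho\to0$, induction gives $R_k\le8C_1\rho/c_1$ for all $k$. Consequently

$$\sum_{v\ge1}\|Y_{i,v}\|_2\le C\rho,\qquad\sum_{v\ge V}\|Y_{i,v}\|_2\le e^{-c\ell^2}.\tag{7}$$

*Step 2: mean.* By independence and multilinearity, the means $EY_{i,v}$ obey (4) with $S_j$ in place of $\hat S_{i,j}$. By (7), their sum $d_\infty$ converges absolutely and has norm at most $C\rho$. Summing the recursion shows that $d_\infty$ is a fixed point of

$$d\mapsto\sum_jS_j[d,\dots,d]=d+\delta\psi(d).$$

On the ball of radius $C\rho$, this map has Lipschitz constant at most $1-c_1\delta$. Hence $\|d_\infty-d^\star\|\le\|\psi(d^\star)\|/c_1$. Together with (7), this gives

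$$\|E\hat\beta-\beta^\star\|\le CB_n+e^{-c\ell^2}.\tag{8}$$

*Step 3: fluctuation.* Let $\xi_1,\dots,\xi_j$ be independent random vectors, and replace them by their means one at a time. Given the other arguments, $a'S_j[\dots,\tilde\xi_l,\dots]$ is a fixed linear form in $\tilde\xi_l$. Therefore

$$\big\|S_j[\xi_1,\dots,\xi_j]-S_j[E\xi_1,\dots,E\xi_j]\big\|_w\le\|S_j\|\sum_l\|\tilde\xi_l\|_w\prod_{l'\ne l}\|\xi_{l'}\|_2.\tag{9}$$

Let $F=\sum_{v\le V}\|\tilde Y_{i,v}\|_w$. We have $\tilde Y_{i,1}=\Xi_{i,0}$. For $v\ge2$, write

$$\tilde Y_{i,v}=S_1\tilde Y_{i+1,v-1}+\mathfrak R_{i,v}.$$

The remainder collects the terms in $\Xi_{i,j}$ with $j\ge1$ and the centered terms in $S_j$ with $j\ge2$. By (6), (7) and (9),

$$\sum_{v=2}^V\|\mathfrak R_{i,v}\|_w\le C\delta\rho(\tau+F).$$

Thus $F\le C\delta\tau+(1-2c_1\delta+C\delta\rho)F$, so $F\le C\tau$. Summing over $v\le V$, and using (7) for the term $\tilde Y_{i+1,V}$, gives

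$$\big\|\tilde Y_i-(I-\delta J)\tilde Y_{i+1}-\Xi_{i,0}\big\|_w\le C\delta\rho\tau.$$

Now sum over a set $\mathcal I$ of consecutive indices. The sum telescopes, and the two boundary terms have $\|\cdot\|_w$ norm at most $C\tau$. Multiplying by $hJ^{-1}/(\delta|\mathcal I|)$ yields

$$\Big\|\frac h{|\mathcal I|}\sum_{i\in\mathcal I}\Big\{\tilde Y_i-J^{-1}\big(\hat\psi_i(0)-\psi(0)\big)\Big\}\Big\|_w\le\frac C{\sqrt N}\Big(\rho+\frac1{\delta|\mathcal I|}\Big).\tag{10}$$

The right side is $O(n^{-1/2}/\ell)$ when $|\mathcal I|=T$, and $O(n^{-1/2})$ when $|\mathcal I|=V$.

*Step 4: normality.* The function $H(0)$ is symmetric in its observations. Put $\chi(O_1)=rh\{E[H(0)|O_1]-\psi(0)\}$. By Lemma A.1, $h\{\hat\psi_i(0)-\psi(0)\}$ equals the mean of $\chi$ over batch $i$, up to an error of $\|\cdot\|_w$ norm $C/(N\sqrt h)=o(n^{-1/2})$. The same lemma gives $E(a'\chi)^4\le C$.

To bound the variance from below, let $\mu=E[\Omega\,a'Z\,\kappa_1(0)\mid X_{0,1},X_1]$. The coefficient of $y_1$ in $a'\chi$ is $r\mu$, so

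$$\operatorname{Var}(a'\chi)\ge E[G(z_1)\{1-G(z_1)\}\mu^2].$$

By symmetry, $rE[\mu\,a'X_1]=E[\Omega(a'Z)^2]\ge c$. Hence $E\mu^2\ge c$. Also $E\mu^4\le C$, and $\mu=0$ unless $|\bar z_1|\le2$. Finally, $P(|z_1-\bar z_1|>1)\to0$, and $G(1-G)\ge c$ on $[-3,3]$. These facts give $\operatorname{Var}(a'\chi)\ge c$.

It follows that $\varsigma^2=\operatorname{Var}(a'J^{-1}\chi)$ lies in $[c,C]$. By (10) and Lyapunov's theorem,

$$\sqrt{NT}\,a'(\hat\beta-E\hat\beta)/\varsigma\to_dN(0,1).$$

The $\hat\beta_g$ have a common mean. Their linear terms are i.i.d., with variance $\varsigma^2/(NV)\asymp\ell/n$ and bounded standardized fourth moments. Their remainders have mean square $O(1/n)$. Hence $NT\,\widehat{\rm se}^2(a)/\varsigma^2\to_p1$. Since $NT\asymp n$, (8) completes the proof. ∎

### Proof of Lemma 3

Condition on $X_1,\dots,X_r$ and substitute $\bar z_i=t+hv_i$, with $v\in[-1/2,1/2]^r$. Integration against $\Omega$ becomes integration against $F(t)\,dt\,dv$, where

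$$F(t)=w(t)\prod_if(t+hv_i-X_i'\bar\beta\mid X_i).$$

By shift invariance, $Z$ and the cofactors $\kappa_i(d)$ do not depend on $t$.

If every $X_i$ satisfies $\mathcal E=\mathcal E(\bar\beta,\bar\beta)$, then the arguments of $f$ lie in $[-M/2,M/2]$ for $|t|\le1$. So $\int F\ge c$. The $\kappa_i(0)$ depend only on $v$ and sum to zero. By (2),

$$E[\Omega(a'Z)^2]\ge c\,P(\mathcal E)^r\operatorname{Var}(a'X|\mathcal E)\int\sum_i\kappa_i(0)^2\,dv\ge c.$$

For the bias, put $\mathcal C(x)=\int F(t)G(t+x)\,dt$. Then

$$h\psi(d^\star)=E\int Z\sum_i\kappa_i(d^\star)\,\mathcal C\big(h(v_i+X_i'd^\star)\big)\,dv.$$

Smoothness adds under convolution, a fact used in a similar way by Giné and Nickl (2008). Indeed, $F$ is supported on $[-1,1]$ and has bounded Hölder norm of order $\upsilon_f$. Hence

$$\mathcal C^{(\upsilon_G)}(x)=\int F(t-x)G^{(\upsilon_G)}(t)\,dt$$

also has bounded Hölder norm of that order. So $\mathcal C(x)$ differs by at most $C|x|^s$ from a polynomial of degree $\lceil s\rceil-1\le r-2$. The determinant annihilates the polynomial. The moment bounds then give $|h\,a'\psi(d^\star)|\le Ch^s$. ∎

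### Proof of Lemma 4

The class $\mathcal H$ and its class of symmetric differences have VC dimension $O(p)$. By Sauer's lemma, at most $n^{Cp}$ sets are chosen. Hence

$$\log|\Phi|\le C\{p\ell+1/(h\eta)\}\le CN\eta^2.$$

We also use the $\epsilon$-net theorem (Blumer et al., 1989). For a class of VC dimension $O(p)$, it states that with probability tending to one, every member containing none of $N$ sample points has probability at most $Cp\ell/N$. So each $\mathsf H\in\mathcal H$ differs from its chosen representative by a set of probability at most $C\eta$. Since $\bar\omega\le C$, it suffices to prove the bound on $\Phi$.

Given the past, $\pi_j(\phi)$ has mean $E[\omega_j\phi]-E_*\phi$. At $\phi=\bar\phi_j$ this mean is nonpositive. Indeed, $f\ge c_0$ on the support of $f_*$, so for every $x$,

$$\int\omega_j\bar\phi_jf\,dx_0\le\int f_*\bar\phi_j1\{\bar\phi_j<0\}\,dx_0\le\int f_*\bar\phi_j\,dx_0.$$

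The payoffs are bounded and linear in $\phi$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives

$$\max_{\phi\in\Phi}\sum_j\pi_j(\phi)\le\sum_j\pi_j(\bar\phi_j)+\frac{\log|\Phi|}\eta+CN\eta.$$

Apply Azuma's inequality to the $|\Phi|+1$ sums in this display. With probability at least $1-e^{-N\eta^2}\to1$, each is within $CN\eta$ of the sum of its conditional means. Dividing by $N$ gives $E[\bar\omega\phi]-E_*\phi\le C\eta$ for every $\phi\in\Phi$. The class $\Phi$ is closed under negation, which gives the absolute value. ∎

### Proof of Lemma 5

*Step 1: the models belong to $\mathcal P$ when $\|\gamma\|\le1$.* Put $L(t)=\{\Lambda(t+\theta)-\Lambda(t)\}/\theta$, so that $L_0(t)=EL(t+\mathsf g)$. The inequalities $|\Lambda''|\le\Lambda'\le\min(\Lambda,1-\Lambda)$ imply $|L'|\le L\le2\Lambda'$. Hence $|L_0'|\le L_0\le2G_0'$ and

$$|G_1'-G_0'|\le2b_G(1+k)G_0'\le G_0'/2.$$

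Also $L_0$ vanishes at $\pm\infty$, so $G_1$ is a distribution function. Its first $\upsilon_G$ derivatives are bounded uniformly in $k$ because $b_Gk^{\upsilon_G}\le1$.

The conditional density in $Q^0_\gamma$ integrates to one because $k$ is an integer. It is at least $f_0/2$, and its Hölder norm is bounded because $b_fk^{\upsilon_f}\le1$. Assumption 2(i) holds for $A\ge4$.

*Step 2: a common form.* For a distribution function $F$, write $F^{[1]}=F$ and $F^{[0]}=1-F$. Put $t=x_0+U'\gamma$. Consider the density of $(x_0,y)$ given $X$, divided by $f_0(x_0)$.

Under $Q^0_\gamma$, the identity $b_fb_G\cos^2kt=\theta(1+\cos2kt)$ shows that it equals

$$G_0^{[y]}(t+\theta W)+\big\{b_fWG_0^{[y]}(t)+(2y-1)b_GL_0(t)\big\}\cos kt+(2y-1)\theta WL_0(t)\cos2kt.$$

Under $Q^1_\gamma$ it equals

$$G_0^{[y]}(t+\theta W)+(2y-1)b_GL_0(t+\theta W)\cos(kt+k\theta W).$$

For $\iota\in\{0,1\}$, the density under $Q^\iota_\gamma$ therefore has the form

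$$E_{\mathsf g}\Big[\Lambda^{[y]}(t+\mathsf g+\theta W)+\sum_{j=1}^2A^\iota_j(t+\mathsf g,W,y)\cos(jkt+\iota k\theta W)\Big].\tag{11}$$

The functions $A^\iota_j$ are the coefficients displayed above, with $(\Lambda,L)$ in place of $(G_0,L_0)$. Since $L\le2\Lambda^{[y]}$ and $\Lambda^{[y]}(v)\le2\Lambda^{[y]}(v+\theta W)$,

$$|A^\iota_j(v,W,y)|\le4(b_f+b_G)\,\Lambda^{[y]}(v+\theta W).\tag{12}$$

*Step 3: simulating a noisy index.* Given an instance of the phase problem, let $\mathbf U$ be the matrix with rows $U_i'$. The standard Gaussian matrix bound gives $\|\mathbf U\|\le3\sqrt n$ except with probability $e^{-n/2}$. On the exceptional event, the test guesses at random.

Otherwise, draw $\gamma_1\sim N(0,I_q/(18n))$ and, independently, $\xi\sim N(0,I_n-\mathbf U\mathbf U'/(9n))$. Put

$$\nu=2\mathbf U\gamma_1+\xi,\qquad\varphi_i^+=\varphi_i+kU_i'\gamma_1.$$

Under the planted law, define $\gamma=\gamma_1+\gamma_2$. The vector $\gamma_1-\gamma_2$ is $N(0,I_q/(9n))$ and is independent of $\gamma$. Hence, given $(\mathbf U,\gamma,e_1,\dots,e_n)$,

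$$\nu-\mathbf U\gamma=\mathbf U(\gamma_1-\gamma_2)+\xi\sim N(0,I_n).$$

Thus $\nu_i=U_i'\gamma+\mathsf g_i$ with independent standard normal $\mathsf g_i$, and $\varphi_i^+=kU_i'\gamma+e_i$ modulo $2\pi$. Under the null law, the $\varphi_i^+$ are independent, uniform modulo $2\pi$, and independent of $(\mathbf U,\nu)$.

*Step 4: simulating the data.* Draw $\iota$ uniformly from $\{0,1\}$. For each $i$, draw $W_i\sim\text{Bernoulli}(1/2)$. Then draw $(X_{0,i},y_i)$ from the density

$$f_0(x_0)\Big[\Lambda^{[y]}(x_0+\nu_i+\theta W_i)+\sum_{j=1}^2\frac{A^\iota_j(x_0+\nu_i,W_i,y)}{\lambda_j}\cos\big(jkx_0+j\varphi_i^++\iota k\theta W_i\big)\Big].\tag{13}$$

By (12) and the condition on $\lambda_j$, the bracket lies between zero and twice its first term. Summed over $y$, it equals $1+(1-\iota)\lambda_1^{-1}b_fW_i\cos(kx_0+\varphi_i^+)$. So (13) is a probability density.

It can be sampled by rejection from its first term, with acceptance probability $1/2$. Stopping after $n$ attempts per observation changes the joint law by $o(1)$ in total variation.

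Under the planted law, averaging (13) over $e_i$ and $\mathsf g_i$ gives $f_0(x_0)$ times (11). Up to the exceptional events, the output is an i.i.d. sample from $Q^\iota_\gamma$ given $\gamma$. Moreover $\|\gamma\|\le1$ with probability tending to one. Under the null law, the cosines average to zero, so the output is independent of $\iota$.

Run the estimator on the output, and accept when $1\{\tilde\beta_1>\theta/2\}=\iota$. The acceptance probability is at least $3/4-o(1)$ under the planted law and is $1/2+o(1)$ under the null law. ∎

## Appendix B. Proofs of Theorems

### Proof of Theorem 1

The error bound follows from Lemmas 1–3. If $p\le n^{1-1/s}/\ell^{13}$, then $\sqrt n\,h^s\le\ell^{-s/2}\to0$, which gives (5).

For the running time, expand the determinants in (3). For fixed $t$, the batch average is a sum of $O(1)$ products of sums over the window $\{|\bar z_i-t|\le h/2\}$. These window sums change at no more than $2N$ values of $t$, and $w$ is a polynomial on its support. After sorting, one evaluation of $\hat\psi_i$ therefore costs $O(Np)$. The same holds for a pilot step.

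A multilinear coefficient can be evaluated from $O(1)$ values of $\hat\psi_i$ by interpolation and polarization. Recursion (4) needs $\ell^C$ such evaluations. ∎

### Proof of Theorem 2

Condition on the pilot and on the event in Lemma 4. Write $E_\omega[\cdot]=E[\bar\omega\,\cdot]$. We compare the two quantities

$$E[\Omega(a'Z)^2]\qquad\text{and}\qquad h^{1-\upsilon_G}a'\psi(d^\star)\tag{14}$$

with their counterparts when $\omega\equiv1$ and $f=f_*$. We claim that each differs from its counterpart by at most $C\ell^3\eta$.

For $t\in[-1,1]$, put $\zeta=\big((\bar z-t)/h,\ X'd^\star,\ a'X\big)$, so that $z=t+h(\zeta_1+\zeta_2)$. Define

$$R_t(v)=h^{-\upsilon_G}\Big\{G(t+hv)-\sum_{j<\upsilon_G}G^{(j)}(t)(hv)^j/j!\Big\}.$$

Because $\upsilon_G\ge2$, this function and its first two derivatives are bounded by $C(1+|v|)^{\upsilon_G}$. The determinant $\mathcal D_{d^\star}$ annihilates the Taylor polynomial. So in $\psi(d^\star)$ we may replace each $y$ by $h^{\upsilon_G}R_t(\zeta_1+\zeta_2)$.

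Shift the nodes by $t/h$, expand the determinants, and use independence. Each quantity in (14) becomes a signed sum of $O(1)$ terms of the form

$$\int w(t)\prod_{i=1}^rE_\omega\big[K_h(\bar z-t)\Psi_{i,t}(\zeta)\big]\,dt.$$

Here $\Psi_{i,t}$ is a polynomial of bounded degree, at most quadratic in $\zeta_3$, possibly multiplied by $R_t(\zeta_1+\zeta_2)$. The counterpart has $E_*$ in place of $E_\omega$. Under either measure, every factor is bounded by $C$ in absolute value.

Replace the factors one at a time. It then suffices to show that, for every measurable $g_0$ with $|g_0|\le1$,

$$\Big|(E_\omega-E_*)\int_{-1}^1g_0(t)K_h(\bar z-t)\Psi_{i,t}(\zeta)\,dt\Big|\le C\ell^3\eta.\tag{15}$$

Let $\mathcal B=[-1/2,1/2]\times[-1,1]\times[-\ell,\ell]$. By Assumption 2(i) and $\|d^\star\|\le\rho$, values $\zeta\notin\mathcal B$ contribute at most $Ce^{-c\ell^2}\le C\eta$.

On $\mathcal B$, apply the fundamental theorem of calculus in each coordinate:

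$$\Psi_{i,t}(\zeta)=\int_{\mathcal B}\Psi^\sharp_{i,t}(v)\,1\{v\le\zeta\}\,\mathfrak m(dv).$$

Each factor of the product measure $\mathfrak m$ is Lebesgue measure plus a unit mass at the left endpoint. The function $\Psi^\sharp_{i,t}$ is the corresponding mixed derivative, of order at most one in each coordinate. Thus $|\Psi^\sharp_{i,t}|\le C\ell^2$ and $\mathfrak m(\mathcal B)\le C\ell$.

For fixed $v$, the function

$$\bar z\mapsto\int_{-1}^1g_0(t)\Psi^\sharp_{i,t}(v)\,h^{-1}1\{hv_1\le\bar z-t\le h/2\}\,dt$$

is $C\ell^2$ times a member of $\mathcal G$. The set $\{x:v_2\le x'd^\star\le1,\ v_3\le a'x\le\ell\}$ belongs to $\mathcal H$. Apply Lemma 4 and integrate over $v$. This proves (15), and hence the claim.

The density $f_*$ is Lipschitz and is bounded below on $[-M/2,M/2]$. Also $r\ge\upsilon_G+2$. Lemma 3 therefore applies to the counterparts with $s=\upsilon_G+1$. Since $\ell^3\eta\to0$, we obtain

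$$E[\Omega ZZ']\succeq cI,\qquad B_n\le Ch^{\upsilon_G+1}+C\ell^3h^{\upsilon_G}\eta.$$

If $h\ge n^{-1/4}$, then $(nh)^{-1/3}\le h$. Otherwise $h^{\upsilon_G}(nh)^{-1/3}\le n^{-3/4}$. In both cases,

$$B_n\le C\ell^5\big(h^{\upsilon_G+1}+n^{-3/4}\big).$$

Lemma 2 gives the error bound. If $p\le n^{1-1/(\upsilon_G+1)}/\ell^{16}$, then $\sqrt n\,\ell^5h^{\upsilon_G+1}\le\ell^{-1}$, which gives (5). ∎

### Proof of Theorem 3

It suffices to prove the bound for each of the two terms separately.

For the first, take link $G_0$, density $f_0$, and $\beta^\star=(\vartheta,0)$. The Fisher information for $\vartheta$ is at most one per observation, because $G_0'\le\min(G_0,1-G_0)$. For small $c$, the sample laws at $\vartheta=0$ and $\vartheta=2c/\sqrt n$ are within $1/4$ in total variation. Under one of them, any estimator errs by at least $c/\sqrt n$ with probability at least $3/8$.

The first term dominates when $p<\sqrt n$, so assume $p\ge\sqrt n$. Choose

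$$k=\big\lceil12\sqrt{n\ell/p}\,\big\rceil,\qquad b_f=k^{-\max(\upsilon_f,1)}/200,\qquad\lambda=8(b_f+b_G)\le0.08/k.$$

Then $\theta\ge c\{p/(n\ell)\}^{s^*/2}$. Give the phase noise the density $(1+2\lambda\cos e+2\lambda\cos2e)/(2\pi)$ on $[-\pi,\pi]$, so that $\lambda_1=\lambda_2=\lambda$.

Let $\gamma_2^\circ$ be an independent copy of $\gamma_2$, and put $\Upsilon=k^2\|\gamma_2-\gamma_2^\circ\|^2$. Integrate first over the phases and then over the $U_i$. The chi-square divergence of the planted law from the null law satisfies

$$1+\chi^2=E\Big(1+2\lambda^2\sum_{j=1}^2e^{-j^2\Upsilon/2}\Big)^n\le E\exp\big(4n\lambda^2e^{-\Upsilon/2}\big).$$

The variable $\Upsilon$ has the law of $k^2\chi_q^2/(9n)$, and $P(\chi^2_q<q/2)\le e^{-q/16}$. Hence $\Upsilon\ge4\ell$ except with probability $e^{-q/16}$. Also $4n\lambda^2\le p/\ell$. Therefore

$$1+\chi^2\le\exp(p/n^2)+\exp(p/\ell-q/16)\to1.$$

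Every test for this phase problem has advantage $o(1)$. By Lemma 5, no estimator satisfies $\sup_{\mathcal P}P(|\tilde\beta_1-\beta_1^\star|\ge\theta/2)\le1/4$ when $n$ is large. ∎

### Proof of Theorem 4

Suppose such an estimator exists. Choose

$$k=\big\lceil n^{\varepsilon/(2s)}\sqrt{n/p}\,\big\rceil,\qquad b_f=k^{-\upsilon_f}/200,\qquad e_i\sim N(0,1).$$

For large $n$, we have $\theta/2\ge n^{-\varepsilon}(p/n)^{s/2}$. Also $\lambda_j=e^{-j^2/2}\ge e^{-2}\ge8(b_f+b_G)$. Lemma 5 gives a polynomial-time test for the phase problem with advantage at least $1/4-o(1)$. It remains to convert an instance of Assumption 3 into a phase problem.

Note that $k^2q/(36n)\ge n^{\varepsilon/s}/72$. Given the dimension $D$, take $n$ to be a fixed power of $D$ so large that $q>D$ and $k^2q/(36n)\ge8\pi D$. Take $n$ pairs from the instance and proceed as follows.

1. Draw $R^2$ from the law of $k^2\chi_q^2/(18n)$. With probability tending to one, $R^2\ge8\pi D$. Otherwise guess at random.
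2. Append $q-D$ independent standard normal coordinates to each $U_i$. Add $(R^2-8\pi D)^{1/2}U_{i,D+1}$ to $\varphi_i$, modulo $2\pi$.
3. Apply one uniformly random orthogonal transformation of $\mathbb R^q$ to all the $U_i$.

The null law is mapped to the null law. Under the planted law, the hidden coefficient vector now has length $R$ and a uniform direction, and it is independent of the transformed $U_i$. Up to an event of probability $o(1)$, its law is $N(0,k^2I_q/(18n))$. This is the planted law of the phase problem.

The combined test runs in time polynomial in $D$ and has advantage at least $1/4-o(1)$. This contradicts Assumption 3. ∎
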